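\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\adaptg}{$\text{AdaPT}_g$\xspace}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newtheorem{theorem}{Theorem}[section]

\title{AdaPT off by one: A short proof of finite-sample FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the \adaptg procedure of Chao and Fithian controls the false discovery rate (FDR) in finite samples, under the original assumptions and for every adaptive strategy of the analyst. The idea is to run the procedure a second time on the same data, reporting one mirror point too few and one candidate rejection too many. A linear change of variables shows that the FDR of the actual run is at most the expected final error estimate of this shifted run, and the stopping rule makes that estimate at most the target level. The proof needs no martingale, no comparison between leave-one-out runs, and no outside lemma. It also gives an exact formula for the FDR.
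\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Multiple Testing with Masked $p$-values}

Side information often suggests which of many hypotheses deserve attention, but how best to use it must usually be learned from the same data on which the tests are based. Suppose that each null hypothesis $H_i$, $i=1,\ldots,n$, comes with a $p$-value $p_i$ and a fixed covariate $x_i$, and let $\cH_0$ index the true nulls. If a method makes $R$ rejections, $V$ of them in $\cH_0$, its {\em false discovery proportion} is $\FDP=V/\max\{R,1\}$. The goal is to keep the {\em false discovery rate} $\FDR=\EE[\FDP]$ at or below a level $\alpha>0$ \citep{BH}.

The AdaPT method of \citet{AdaPT} makes such learning safe by hiding whether each $p$-value is small or is the mirror image of a small value. The analyst uncovers the $p$-values in any order they like, until the hidden mirror images are rare compared to the hidden small values. \citet{CF} extended AdaPT to asymmetric mirrors under the name \adaptg. Their main theorem (Theorem~2.1 in their paper) says that the FDR is controlled whatever the analyst does, and it is the source of the guarantee for their Gaussian mixture implementation. That theorem is our subject; we do not revisit their separate result on the most powerful unmasking order.

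\subsection{Costs of the Existing Arguments}\label{subsec:costs}

The difficulty is that the final hidden set depends on the very information that is hidden, because the analyst and the stopping rule both see a running count of the mirror images. There are two established ways to deal with this dependence:
\begin{enumerate}[(i)]
\item {\em Optional stopping.} \citet{CF} reduce their theorem to Lemma~2 of \citet{AdaPT}. The proof of that lemma uses an auxiliary randomization to equalize the null probabilities, a supermartingale in an enlarged filtration, and a binomial calculation.
\item {\em Leaving one out.} The technique of \citet{BCS} reruns the procedure on $n$ altered data sets, one for each hypothesis. The resulting terms have different denominators, so a further lemma comparing the runs in pairs is needed before they can be added up.
\end{enumerate}

We leave the data alone and alter the count. This produces a single auxiliary run that serves all of the hypotheses at once. Section~\ref{sec:procedure} defines it and contains the complete proof. Section~\ref{sec:comparison} compares the proof with earlier ones and identifies the ideas that it borrows.

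\section{The \texorpdfstring{\adaptg}{AdaPTg} Procedure and Its Shifted Run}\label{sec:procedure}

\subsection{Masking and Unmasking}

We begin with the procedure of \citet{CF}. Fix $0<\alpha_m\le\lambda<\nu\le1$ and let $\zeta=(\nu-\lambda)/\alpha_m$. Call a $p$-value {\em red} if it lies in $[0,\alpha_m]$ and {\em blue} if it lies in $[\lambda,\nu]$. The {\em masked value} of $p_i$ is
\[
m_i=g(p_i),\qquad\text{where}\quad
g(p)=\begin{cases}(\nu-p)/\zeta&\text{if $p$ is blue},\\ p&\text{otherwise}.\end{cases}
\]
Thus a red value $u\in(0,\alpha_m)$ cannot be told apart from its blue partner $\nu-\zeta u\in(\lambda,\nu)$.

The procedure maintains a shrinking {\em masking set} $\cM_t$, which at first consists of all the red and blue indices. Let $A_t$ and $R_t$ count the blue and the red $p$-values in $\cM_t$. Once the FDP estimate $(1+A_t)/(\zeta R_t)$ is at most $\alpha$, the red indices in $\cM_t$ are rejected. Until then, the analyst chooses which $p$-values to unmask next. Formally, \adaptg is Algorithm~\ref{algo} with $d=0$.

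\begin{algorithm}[h]
\caption{\adaptg ($d=0$) and its shifted run ($d=1$)}\label{algo}
\textbf{Input:} data $(x_i,p_i)_{i\le n}$, parameters $\alpha_m,\lambda,\nu$, level $\alpha$, shift $d\in\{0,1\}$.\\
Initialize: $m_i=g(p_i)$ for all $i$, and $\cM_0=\{i:\ p_i\text{ is red or blue}\}$.
\begin{algorithmic}[1]
\For{$t=0,1,\ldots$}
  \State Report the counts $(a_t,r_t)\leftarrow(A_t-d,\ R_t+d)$
  \If{$1+a_t\le\alpha\zeta r_t$ or $\cM_t=\emptyset$}
    \State Stop, and reject $\{H_i:\ i\in\cM_t,\ p_i\text{ is red}\}$
  \EndIf
  \State $\cM_{t+1}\leftarrow\textsc{Update}\big((x_j,m_j)_{j\le n},\ (p_j)_{j\notin\cM_t},\ (\cM_s,a_s,r_s)_{s\le t}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The analyst's rule \textsc{Update} is an arbitrary measurable function that returns a proper subset of $\cM_t$, so the algorithm stops by step $n$. We take it to be defined for all integer counts; on inputs that \adaptg could never produce, it may simply return $\emptyset$. An analyst who uses independent randomization is covered by conditioning on the random seed. The version of \adaptg with decreasing thresholds $s_t(x)$ is the special case $\cM_t=\{i:\ m_i\le s_t(x_i)\}$.

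\subsection{The Shifted Run}

The {\em shifted run} is Algorithm~\ref{algo} with $d=1$ and the same rule \textsc{Update}. It is only a device for the proof, and is never carried out in practice.

To see its purpose, suppose that the masking set holds $2$ blue and $30$ red $p$-values, so that the actual run reports $(2,30)$. If any one of the red values is replaced by its blue partner, the true counts become $(3,29)$, and the shifted run again reports $(2,30)$. The shift conceals the replacement, no matter which index was replaced.

Write $\cM,A,R$ for the final masking set of the actual run and its numbers of blue and red $p$-values. Write $\cM^*,A^*,R^*$ for the same quantities in the shifted run; these are true counts, so its last report is $(A^*-1,R^*+1)$. When the shifted run stops, either $A^*\le\alpha\zeta(1+R^*)$ or $\cM^*$ is empty. In both cases
\begin{equation}\label{eq:stop}
\frac{A^*}{\zeta(1+R^*)}\;\le\;\alpha.
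\end{equation}

\subsection{FDR Control for \texorpdfstring{\adaptg}{AdaPTg}}

We now show that the FDR is bounded by the mean of the left side of \eqref{eq:stop}.

\begin{theorem}[\citealp{CF}, Theorem 2.1]\label{thm:fdr}
Suppose that each null $p_i$ has a non-decreasing density $f_i$, and that the null $p$-values are independent of one another and of the non-null $p$-values. Then \adaptg satisfies $\FDR\le\alpha$.
\end{theorem}

\begin{proof}
Fix $i\in\cH_0$ and the other $p$-values $p_{-i}$, and regard
\[
X_i=\frac{\one\{i\in\cM,\ p_i\text{ is red}\}}{\max\{R,1\}}
\qquad\text{and}\qquad
Y_i=\frac{\one\{i\in\cM^*,\ p_i\text{ is blue}\}}{1+R^*}
\]
as functions of $p_i$. For $u\in(0,\alpha_m)$, compare the actual run at $p_i=u$ with the shifted run at $p_i=\nu-\zeta u$. They start with the same masked values and the same masking set. While their masking sets agree and contain $i$, the second run has one more blue and one fewer red, which the shift cancels, so they see the same inputs and take the same next step. Hence either both runs unmask $i$, or both stop with $i$ masked and $R=1+R^*$. In either case
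\begin{equation}\label{eq:flip}
X_i(u)=Y_i(\nu-\zeta u).
\end{equation}
Since $p_i$ is independent of $p_{-i}$, and $u<\nu-\zeta u$ implies $f_i(u)\le f_i(\nu-\zeta u)$,
\begin{equation}\label{eq:integral}
\EE[X_i\mid p_{-i}]
=\int_0^{\alpha_m}\!X_i(u)f_i(u)\,du
\le\int_0^{\alpha_m}\!Y_i(\nu-\zeta u)f_i(\nu-\zeta u)\,du
=\frac1\zeta\,\EE[Y_i\mid p_{-i}].
\end{equation}
Taking expectations, summing over the nulls, and using \eqref{eq:stop},
\[
\FDR\;=\;\EE\sum_{i\in\cH_0}X_i\;\le\;\frac1\zeta\,\EE\sum_{i\in\cH_0}Y_i
\;\le\;\EE\left[\frac{A^*}{\zeta(1+R^*)}\right]\;\le\;\alpha.\qedhere
\]
\end{proof}

The proof also accounts for the correction term in $1+A_t$. The extra $1$ is the falsely rejected hypothesis itself, counted as it would have been had it landed in the blue region.

\subsection{An Exact Formula for the FDR}

Because \eqref{eq:flip} is an identity, keeping track of the density ratio turns the bound into an equality.

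\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:fdr}, let $\mathcal{U}^*$ be the set of blue nulls in $\cM^*$. Then
\[
\FDR\;=\;\EE\left[\frac{1}{\zeta(1+R^*)}\sum_{i\in\mathcal{U}^*}\frac{f_i(m_i)}{f_i(p_i)}\right].
\]
In particular, if the null $p$-values are uniform, then $\FDR=\EE\big[\,|\mathcal{U}^*|/(\zeta(1+R^*))\big]$.
\end{theorem}

Appendix~\ref{app:exact} gives the proof. The formula shows that the gap between the FDR and $\alpha$ has just three sources: null densities that are higher in the blue region than in the red, blue non-nulls that remain in $\cM^*$, and the slack in \eqref{eq:stop}.

\section{Comparison with other proofs}\label{sec:comparison}

The earlier proofs for masking procedures fall into the two groups of Section~\ref{subsec:costs}. All of them, like ours, use the fact that a null is at least $\zeta$ times as likely to be blue as red. Table~\ref{table} lists what else each approach requires.

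The {\em optional stopping} approach goes back to \citet{STS}. It was applied to knockoffs and Selective SeqStep by \citet{BC15}, extended to unequal null probabilities by \citet{BC19}, and extended to interactive orderings by \citet{AdaPT}. It first bounds the FDP by a multiple of the ratio of red nulls to one plus blue nulls, and then follows that ratio through time. Our proof treats each null with its own density, so unequal probabilities need no attention, and it takes no expectation at any intermediate step.

The {\em leave-one-out} approach of \citet{BCS} is the closest to ours, and the simplest that we know of in the literature. Leave-one-out proofs for interactive procedures have been given by \citet{JM} and \citet{GSR}, and \citet{Soloff} flips single signs to control the boundary FDR. The idea of trading the event that one null is red for the event that it is blue comes from this line of work. In our notation, the argument of \citet{BCS} first bounds the FDP by $\alpha\zeta V/(1+A)$. It then defines $\cM^{(i)}$ and $A^{(i)}$ by rerunning the procedure with $p_i$ forced to be red, and arrives at
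\[
\FDR\;\le\;\alpha\,\EE\sum_{i\in\cH_0}\frac{\one\{i\in\cM^{(i)},\ p_i\text{ is blue}\}}{1+A^{(i)}}.
\]
To finish, one proves that the $i$th and $j$th runs agree for the relevant pairs of blue indices, and uses this to rewrite the denominators as a common sum. In our proof the $Y_i$ share a denominator by definition. The only comparison is \eqref{eq:flip}, which involves one index, and the final bound is the stopping rule itself.

\begin{table}[h]
\centering
\caption{Ingredients of three proofs of FDR control.}\label{table}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Approach & Auxiliary objects & Steps beyond the red--blue comparison\\
\midrule
Optional stopping & Enlarged filtration, & Reduction to a ratio of counts, supermartingale\\
 & extra randomization & property, optional stopping, binomial bound\\[4pt]
Leave-one-out & $n$ runs on altered data & Reduction to a ratio of counts, substitution,\\
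 & & pairwise lemma, common denominator\\[4pt]
Shifted run & One run on the same data & Identity \eqref{eq:flip}\\
\bottomrule
\end{tabular}
\end{table}

When the order of the hypotheses does not depend on the revealed colors, there are also combinatorial proofs; see \citet{He} for target--decoy competition, and \citet{DF} for an account of the martingale, combinatorial and leave-one-out proofs in that setting. Theorem~\ref{thm:fdr} requires more, since the analyst may reorder the hypotheses at every step.

Finally, shifting by one is a familiar device elsewhere. Equations \eqref{eq:flip} and \eqref{eq:integral} are in the spirit of the identity $\EE[b_ih(S)]=\EE[b_i]\,\EE[h(1+S-b_i)]$ for a sum $S$ of independent Bernoulli variables $b_j$, which underlies the Chen--Stein method \citep{Chen}. Shifted critical values appear in leave-one-out analyses of step-up and step-down tests \citep{RV,DDR}. What we have not seen before is the use of one run with misreported counts to analyze a masking procedure.

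\section{Discussion}\label{sec:discussion}

\subsection{Extension to other masking schemes}

\citet{CF} also consider a ``comb'' masking function, under which the blue partner of $u$ is $\lambda+\zeta u$. The proof of Theorem~\ref{thm:fdr} applies to it after writing $\lambda+\zeta u$ for $\nu-\zeta u$.

More generally, the argument needs neither densities nor a particular stopping rule. Give each index a color $b_i\in\{0,1\}$, with $1$ for blue and $0$ for red. Let $W$ denote everything the analyst knows before seeing any counts, including $\cM_0$. At step $t$, let the decision to stop and the choice of $\cM_{t+1}\subsetneq\cM_t$ be any measurable functions of $W$, the colors outside $\cM_t$, and the masking sets and counts so far. Stopping is forced when $\cM_t=\emptyset$. Let $V$ be the number of red nulls in the final masking set.

\begin{theorem}\label{thm:general}
Suppose that for every $i\in\cH_0$, almost surely on the event $\{i\in\cM_0\}$,
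\begin{equation}\label{eq:odds}
\PP(b_i=1\mid W,b_{-i})\;\ge\;\zeta\,\PP(b_i=0\mid W,b_{-i}).
\end{equation}
Then $\EE[V/(1+A)\mid W]\le1/\zeta$. With the stopping rule of \adaptg, $\EE[\FDP\mid W]\le\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Bounds of this type are the core of the earlier proofs, and we record this one to show that the shifted run recovers them too. For example, if every index is null and $\rho=\zeta/(1+\zeta)$, the first conclusion reads $\EE[(1+|\cM|)/(1+A)\mid W]\le1/\rho$, which is the inequality in Lemma~2 of \citet{AdaPT}.

\subsection{The role of independence}

Independence enters the proof of Theorem~\ref{thm:fdr} only in \eqref{eq:integral}. It is therefore enough that each null $p_i$ have a conditional density given $p_{-i}$ that is no smaller at $\nu-\zeta u$ than at $u$, for $u\in(0,\alpha_m)$. Leave-one-out proofs enjoy the same kind of robustness. The condition is still restrictive, and we make no claim about generally correlated test statistics.

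\subsection{Summary}

A masked red point in the actual run of \adaptg looks exactly like a masked blue point in a run whose counts are off by one. Integrating this observation over one null $p$-value at a time bounds the FDR by the expected final estimate of the shifted run, which is at most $\alpha$. This proves the theorem of \citet{CF} for all masking parameters and all analysts.

\appendix
\section{Appendix}

Neither of the following arguments is needed for Theorem~\ref{thm:fdr}.

\subsection{Exact FDR}\label{app:exact}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:exact}}]
For $v\in(\lambda,\nu)$ let $w_i(v)=f_i(g(v))/f_i(v)$, with $0/0=0$, and let $w_i(v)=0$ elsewhere. Since $f_i(u)\le f_i(\nu-\zeta u)$, the numerator vanishes whenever the denominator does, so
\[
f_i(u)=w_i(\nu-\zeta u)\,f_i(\nu-\zeta u)\qquad\text{for all }u\in(0,\alpha_m).
\]
Using this equality in place of the inequality in \eqref{eq:integral} gives $\EE[X_i]=\zeta^{-1}\EE[w_i(p_i)Y_i]$. Almost surely $f_i(p_i)>0$ and $p_i\notin\{\lambda,\nu\}$, so summing over $i\in\cH_0$ yields the formula.
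\end{proof}

\subsection{General Masking and Stopping Rules}\label{app:general}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:general}}]
Define the shifted run by passing $(A_t-1,R_t+1)$ to both the update rule and the stopping rule, which we extend to stop on any input where they were undefined. Fix $i\in\cH_0$, $W$ and $b_{-i}$, and regard
\[
X_i=\frac{\one\{i\in\cM,\ b_i=0\}}{1+A}
\qquad\text{and}\qquad
Y_i=\frac{\one\{i\in\cM^*,\ b_i=1\}}{\max\{A^*,1\}}
\]
as functions of $b_i$. Both vanish if $i\notin\cM_0$. Otherwise, the actual run at $b_i=0$ and the shifted run at $b_i=1$ see the same inputs as long as $i$ is masked. Either both unmask $i$, or both stop with $i$ masked and $A^*=1+A$. Hence $X_i(0)=Y_i(1)$, and \eqref{eq:odds} gives
\[
\EE[X_i\mid W,b_{-i}]=X_i(0)\,\PP(b_i=0\mid W,b_{-i})
\le\frac1\zeta\,Y_i(1)\,\PP(b_i=1\mid W,b_{-i})=\frac1\zeta\,\EE[Y_i\mid W,b_{-i}].
\]
The first claim follows by averaging over $b_{-i}$ and summing, since $\sum_{i\in\cH_0}X_i=V/(1+A)$ and $\sum_{i\in\cH_0}Y_i\le1$. Under the stopping rule of \adaptg, either $V=0$ or $1+A\le\alpha\zeta R$. Therefore $\FDP\le\alpha\zeta V/(1+A)$, which gives the second claim.
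\end{proof}

\end{document}
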